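\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{\Large Recovering the training sample in design-unbiased learning:\\ the threshold $\sqrt2-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-8mm}
\emph{Abstract:} The subsampling Rao-Blackwell estimator trains a learner on part of a survey sample, corrects its errors on the remainder, and averages over the splits. We ask when the averaging gives the training units back, so that the variance is no larger than if a full-sized sample had been drawn afresh, with replacement, for the correction. We consider all learners and all log-concave designs, which include conditional Poisson and Sampford sampling. With sample size $n$, a training set of size $m$ is always recovered if $m\le(\sqrt2-1)n-2$. For every $m\ge(\sqrt2-1)n$, recovery fails for some design and learner. For training fractions $t$ between $\sqrt2-1$ and $1/\sqrt3$, the worst variance ratio tends to $(1+t^2)^2/\{4t(1-t^2)\}$, which is $25/24$ for half samples. The upper bounds hold in finite samples and require neither stability nor convergence of the learner. They yield a conservative variance estimator under unequal probability sampling.

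\bigskip\noindent
\emph{Keywords:} Rao-Blackwellisation, training fraction, strongly Rayleigh design, Poincar\'e inequality

\section{Introduction}

Sanguiao Sande and Zhang (2021) showed that any prediction algorithm can assist an exactly design-unbiased estimator of a population total. Their subsampling Rao-Blackwell (SRB) method fits the algorithm to $m$ of the $n$ sampled units and estimates its total error from the other $n-m$. It then averages over the splits. A single split has the precision of only $n-m$ observations. They note that averaging repairs this loss completely when the design is simple random sampling (SRS) and the learner is the sample mean.

How far does that observation extend? We say that the training set is \emph{recovered} if the SRB estimator is at least as precise as the same learner corrected by $n$ new with-replacement draws. We seek the largest training fraction that is recovered whatever the learner and the population, under unequal probability sampling.

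Existing design-based theory addresses other questions. Sanguiao Sande and Zhang (2021) prove consistency of the delete-one estimator under stability conditions. Lu et al.\ (2025) construct unbiased cross-fitted estimators for randomised experiments. An et al.\ (2026) obtain first-order equivalence to an oracle in surveys, provided the fitted predictor converges to a fixed target. Ria\~no (2026) decomposes the variance of a related single-split estimator exactly, and evaluates the component due to $s$ under conditions on the learner.

For independent observations, worst-case questions of our kind can be settled by the decomposition of Hoeffding (1948). Luo et al.\ (2027) find in this way the largest variance inflation of $K$-fold cross-validation. The corresponding calculation for our question gives the fraction $1/2$, as recalled in Section \ref{dual}. But unequal probability sampling without replacement has no such decomposition in general, and the answer turns out to be different.

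We show that the critical fraction is $\sqrt2-1$, and locate the critical training size to within two units for every $n$. The design is assumed to be log-concave. This means that, given the inclusion of any set of units, it is no worse than sampling with replacement for \emph{linear} statistics. The proof plays two inequalities against each other, one conditional on the training set and one conditional on the sample. The instability of the predictions enters them with opposite signs and cancels. The first adapts an argument of Cordero-Erausquelin et al.\ (2004) from convex geometry. The second is a without-replacement form of the iterated jackknife bound of Houdr\'e (1997).

Section \ref{setup} sets up the problem and removes the learner from it. Section \ref{main} proves the variance bound and its sharpness. Section \ref{appl} treats variance estimation, stratification and large training sets. Section \ref{summary} lists what remains open.

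\section{Rao-Blackwellisation and the training set}\label{setup}

\subsection{The benchmark}

Let $s$ be a sample of fixed size $n$ from a finite population $U$, with design $p(s)$. The target is $Y=\sum_{j\in U}y_j$, and the features $x_j$ are known throughout $U$. If $\Pr(A\subset s)>0$, the \emph{conditional design} given $A$ is the law of $s\setminus A$ given $A\subset s$. Its inclusion probabilities are denoted by $\pi_{j|A}$, for $j\notin A$.

List the units of $s$ in uniformly random order as $I_1,\dots,I_n$, and put $S_k=\{I_1,\dots,I_k\}$. Given $S_k=A$, the set $s\setminus A$ follows the conditional design. The training set is $S_m$, and $r=n-m\ge1$ is the size of the test set.

A learner trained on $A$ returns predictions $\mu(x_j,A)$, with errors $e_j(A)=y_j-\mu(x_j,A)$. Nothing is assumed about it, so that any real array of errors can occur when the $x_j$ are distinct. Our upper bounds extend to randomised learners by conditioning on the seed. The single-split and SRB estimators are
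\[
\widehat Y_1=\sum_{j\in S_m}y_j+\sum_{j\notin S_m}\mu(x_j,S_m)+\sum_{j\in s\setminus S_m}\frac{e_j(S_m)}{\pi_{j|S_m}},
\qquad \widehat Y^*_m=E(\widehat Y_1\mid s).
\]
Whenever these estimators appear, we assume $\pi_{j|S_m}>0$ for all $j\notin S_m$, as their unbiasedness requires. This holds if $p$ has \emph{full support}, i.e.\ $p(s)>0$ for all sets of size $n$.

The error of a correction based on one test unit is
\[
H=\frac{r\,e_{I_{m+1}}(S_m)}{\pi_{I_{m+1}|S_m}}-\sum_{j\notin S_m}e_j(S_m).
\]
Since $\Pr(I_{m+1}=j\mid S_m)=\pi_{j|S_m}/r$, and the test units are exchangeable,
\begin{equation}\label{H}
E(H\mid S_m)=0\qquad\text{and}\qquad \widehat Y_m^*-Y=E(H\mid s).
\end{equation}
Our benchmark is
\[
W_m=E(H^2)/n .
\]
It is the variance obtained by training on $S_m$ and then correcting with $n$ further independent draws, with probabilities $\pi_{j|S_m}/r$. That procedure uses $m+n$ observations. The training set is \emph{recovered} if $V(\widehat Y_m^*)\le W_m$.

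\subsection{Log-concave designs}

We call $p$ \emph{log-concave} if, for every $A$ with $\Pr(A\subset s)>0$ and all real $g_j$,
\begin{equation}\label{LC}
V\Big(\sum_{j\in s\setminus A}g_j\ \Big|\ A\subset s\Big)\le\sum_{j\notin A}\pi_{j|A}\,g_j^2 .
\end{equation}
The left-hand side is unchanged by adding a constant to $g$. Centring $g$ shows that \eqref{LC} is equivalent to
\begin{equation}\label{cov}
\mathrm{Cov}\big(g_{I_{k+1}},g_{I_{k+2}}\mid S_k\big)\le0\qquad\text{for all $g$ and }0\le k\le n-2 .
\end{equation}
It also shows that \eqref{LC} is exactly the inequality $V(\widehat Y_0^*)\le W_0$ for each conditional design. Thus we assume, for fixed predictors, what we wish to prove for trained ones. Conditional designs and independent unions of log-concave designs are again log-concave.

The name refers to the generating polynomial $\sum_sp(s)\prod_{j\in s}z_j$. Condition \eqref{LC} says that the logarithm of its derivative in the variables of $A$ has a negative semidefinite Hessian at $(1,\dots,1)$. A design is \emph{strongly Rayleigh} if this polynomial is stable, i.e.\ non-zero whenever all the $z_j$ have positive imaginary part (Borcea et al., 2009). A homogeneous stable polynomial with non-negative coefficients is log-concave on the positive orthant, as are its non-zero derivatives (see Br\"and\'en and Huh, 2020). Strongly Rayleigh designs of fixed size are therefore log-concave. They include SRS, conditional Poisson, Sampford and Pareto sampling (Br\"and\'en and Jonasson, 2012).

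\paragraph{Example: Conditional Poisson sampling} Let $p(s)\propto\prod_{j\in s}\lambda_j$ and $\bar\pi=\max_j\pi_j<1$. Here \eqref{LC} is due to Qualit\'e (2008). The benchmark can be bounded in terms of the ordinary inclusion probabilities. We have $\lambda_i\Pr(j\in s,i\notin s)=\lambda_j\Pr(i\in s,j\notin s)$, and the inclusions are negatively correlated. Hence $\lambda_i\pi_j\ge(1-\bar\pi)\lambda_j\pi_i$ for all $i,j$. The same holds in each conditional design, since it is conditional Poisson with $\pi_{j|A}\le\pi_j$. Summing these inequalities gives
\[
\frac{\pi_{j|S_m}}r\ge(1-\bar\pi)\frac{\lambda_j}{\sum_{i\in U}\lambda_i}\ge(1-\bar\pi)^2\frac{\pi_j}n,
\quad\text{so}\quad
W_m\le\frac1{(1-\bar\pi)^{2}}\,E\sum_{j\notin S_m}\frac{e_j(S_m)^2}{\pi_j}.
\]

\subsection{Eliminating the learner}\label{dual}

For a statistic $f=f(s)$, write $f(A)=E(f\mid A\subset s)$. Then $f_k=f(S_k)$ is a martingale. Let
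\[
v_k=V(f_k),\qquad \delta_k=v_{k+1}-v_k=E(f_{k+1}-f_k)^2 ,
\]
so that $v_0=0$ and $v_n=V(f)$.

\paragraph{\em Proposition 1} For any design, the supremum of $V(\widehat Y_m^*)/W_m$ over all populations and learners with $W_m>0$ equals the supremum of $n\delta_m/v_n$ over all statistics with $v_n>0$.

\medskip\noindent
\emph{Proof:} By \eqref{H}, $\mathrm{Cov}(\widehat Y_m^*,f)=E(Hf)=E\{H(f_{m+1}-f_m)\}$. Taking $f=\widehat Y_m^*$, the Cauchy-Schwarz inequality gives $v_n^2\le nW_m\delta_m$, which is one direction.

Conversely, given $f$, take $e_j(A)=\pi_{j|A}\{f(A\cup\{j\})-f(A)\}/r$. These errors sum to zero, so $H=f_{m+1}-f_m$ and $nW_m=\mathrm{Cov}(\widehat Y_m^*,f)=\delta_m$. Hence $V(\widehat Y_m^*)\ge\delta_m^2/v_n=W_m\,n\delta_m/v_n$. $\square$

\paragraph{Example: Independent draws} If the $I_k$ were IID, a symmetric statistic of pure Hoeffding degree $d$ would have $v_k/v_n=\binom kd/\binom nd$. Thus
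\begin{equation}\label{iid}
\frac{n\delta_m}{v_n}=d\binom m{d-1}\Big/\binom{n-1}{d-1}\ \longrightarrow\ d\,t^{d-1}\qquad\text{as } n\to\infty,\ m/n\to t .
\end{equation}
The limit is at most 1 for all $d$ exactly when $t\le1/2$.

\section{The sharp variance bound}\label{main}

Let $p$ be log-concave and $n\ge2$. The second differences of a statistic $f$ are
\[
B_A(i,j)=f(A\cup\{i,j\})-f(A\cup\{i\})-f(A\cup\{j\})+f(A),
\]
and we put $\Delta_k=E\{B_{S_k}(I_{k+1},I_{k+2})^2\}$ for $k\le n-2$. A stability condition would serve to make $\Delta_m$ small. We shall eliminate $\Delta_m$ instead.

\subsection{Conditioning on the training set}

The first lemma is the local-to-global argument of Kaufman and Oppenheim (2020) and Anari et al.\ (2019). We include the proof because its identities are used again.

\paragraph{\em Lemma 1} We have $\delta_0\le\delta_1\le\dots\le\delta_{n-1}$. In particular, $v_k\le kv_n/n$, and the Poincar\'e inequality $v_n\le n\delta_{n-1}$ holds.

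\medskip\noindent
\emph{Proof:} Put $F=f_{k+2}-f_k$, $G_1=f_{k+1}-f_k$ and $G_2=f(S_k\cup\{I_{k+2}\})-f_k$. Then $E(F^2)=\delta_k+\delta_{k+1}$, and $E(FG_a)=E(G_a^2)=\delta_k$ for $a=1,2$. Moreover $c=E(G_1G_2)\le0$ by \eqref{cov}. Since $\Delta_k=E(F-G_1-G_2)^2=\delta_{k+1}-\delta_k+2c$, we obtain
\begin{equation}\label{local}
0\le\Delta_k\le\delta_{k+1}-\delta_k+c=E\{(F-G_1)(F-G_2)\}\le\delta_{k+1}-\delta_k.\qquad\square
\end{equation}

\medskip
Next we gain a factor $1/2$ on the non-linear part of a statistic. This is a discrete counterpart of an inequality of Cordero-Erausquelin et al.\ (2004), for measures more log-concave than the Gaussian, and we follow their duality argument.

\paragraph{\em Lemma 2} Let $\Psi$ be a statistic, and let $K=\Psi(s)-\psi(s\setminus\{I_1\})$ for an arbitrary function $\psi$. With $\bar K=E(K\mid I_1)$,
\[
V(\Psi)\le nE(\bar K^2)+\frac n2E(K-\bar K)^2 .
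\]

\noindent
\emph{Proof:} We may assume $E(\Psi)=0$, by absorbing the mean into $\psi$. For a function of $(I_1,\dots,I_n)$, let $D_a$ subtract its conditional expectation given all the coordinates other than $I_a$. The operator $L=\sum_aD_a$ maps functions of $s$ to functions of $s$ and is self-adjoint. By Lemma 1, $E(\phi L\phi)=nE(D_1\phi)^2\ge V(\phi)$ for every such function $\phi$. Its kernel thus consists of the constants, and we can solve $L\phi=\Psi$.

Let $G=D_1\phi$ and $\bar G=E(G\mid I_1)$. As $G$ is orthogonal to all functions of $s\setminus\{I_1\}$, exchangeability gives two expressions for the variance:
\begin{equation}\label{two}
V(\Psi)=nE(KG),\qquad V(\Psi)=nE(G^2)+n(n-1)E(D_1\phi\,D_2\phi).
\end{equation}
Let $B$ be the second difference of $\phi$ at the pair $(I_1,I_2)$, with $A=\{I_3,\dots,I_n\}$. By \eqref{local} with $k=n-2$, we have $E(D_1\phi\,D_2\phi)\ge E(B^2)$. The difference $G-B=\phi(A\cup\{I_1\})-\phi(A)$ does not involve $I_2$. Hence $D_2G=D_2B$, and $E(B^2)\ge E(D_2G)^2$.

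Given $I_1$, the variable $G$ is a function of the set $\{I_2,\dots,I_n\}$. The Poincar\'e inequality for that conditional design, which is trivial if $n=2$, gives $(n-1)E(D_2G)^2\ge E(G-\bar G)^2$. The second expression in \eqref{two} therefore yields
\[
V(\Psi)\ge nE(\bar G^2)+2nE(G-\bar G)^2 .
\]
The first expression is $nE(\bar K\bar G)+nE\{(K-\bar K)(G-\bar G)\}$. By the Cauchy-Schwarz inequality,
\[
V(\Psi)^2\le\Big\{nE(\bar K^2)+\frac n2E(K-\bar K)^2\Big\}\Big\{nE(\bar G^2)+2nE(G-\bar G)^2\Big\},
\]
and the last factor is at most $V(\Psi)$. $\square$

\medskip
The terms of the Hoeffding expansion of $f$ are not orthogonal under $p$. Nevertheless, the first two orders obey Bessel's inequality.

\paragraph{\em Lemma 3} For any statistic $f$ and $m\le n-2$, we have $v_n-v_m\ge r\delta_m+\binom r2\Delta_m$.

\medskip\noindent
\emph{Proof:} It suffices to treat $m=0$, since that case can be applied to the conditional design given $S_m$ and then averaged. Assume $E(f)=0$. Write $g_i=f(\{i\})$, $B=B_\emptyset$ and $b_i=E\{B(I_1,I_2)\mid I_1=i\}$. Let $Q=n\delta_0+\binom n2\Delta_0$ and
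\[
\Psi=\sum_{i\in s}\{g_i-(n-1)b_i\}+\sum_{\{i,j\}\subset s}B(i,j).
\]
Since $2E(g_{I_1}b_{I_1})=E\{(g_{I_1}+g_{I_2})B(I_1,I_2)\}$, we have
\[
E(f\Psi)=nE(g_{I_1}^2)+\binom n2E\{(f_2-g_{I_1}-g_{I_2})B(I_1,I_2)\}=Q .
\]
Apply Lemma 2, with $K$ the sum of the terms of $\Psi$ that involve $I_1$:
\[
K=g_{I_1}-(n-1)b_{I_1}+\sum_{j\in s\setminus\{I_1\}}B(I_1,j).
\]
Then $\bar K=g_{I_1}$, and $E(K-\bar K)^2\le(n-1)\Delta_0$ by \eqref{LC} with $A=\{I_1\}$. Thus $V(\Psi)\le Q$, and $Q^2\le v_nV(\Psi)\le v_nQ$. $\square$

\subsection{Conditioning on the sample}

Given $s$, the set $S_k$ is a simple random subsample whatever the design. This gives an inequality in which $\Delta_m$ has the opposite sign.

\paragraph{\em Lemma 4} Let $m\le n-4$, $k=m+2$ and $\tau=k/n$. If $v_n=1$, then
\[
v_k(1-v_k)\ge\tau(r-2)\,\delta_{m+1}-\tau^2\binom r2\Delta_m .
\]

\noindent
\emph{Proof:} The covariance of $f$ and $E(f_k\mid s)$ is $v_k$, so the latter has variance at least $v_k^2$. Hence
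\begin{equation}\label{within}
v_k(1-v_k)\ge E\{V(f_k\mid s)\}.
\end{equation}

Fix $s$, and let $u$ be the function $A\mapsto f(A)$ on its $k$-subsets, with the inner product of the uniform distribution. Let $P_1$ and $P_2$ average over the subsets obtained by exchanging one unit and two units, respectively. The Laplacian $\Lambda=k(n-k)(1-P_1)$ of this Johnson graph has eigenvalues $d(n+1-d)$, for $0\le d\le\min(k,n-k)$ (Brouwer et al., 1989, Section 9.1). Every non-zero eigenvalue $\lambda$ thus satisfies $(\lambda-n)(\lambda-2n+2)\ge0$. It follows that
\begin{equation}\label{jack}
V(f_k\mid s)\ge\frac{\langle u,\Lambda u\rangle}n-\frac{\langle u,(\Lambda^2-n\Lambda)u\rangle}{2n(n-1)} .
\end{equation}
For the first term, \eqref{cov} gives
\[
E\langle u,\Lambda u\rangle=\frac{k(n-k)}2\,E\{f_k-f(S_{k-1}\cup\{I_{k+1}\})\}^2\ge k(r-2)\,\delta_{m+1}.
\]

For the second term, note that two subsets have $n-2$ common neighbours if they differ by one exchange, and four if they differ by two. Expanding $\Lambda^2$ accordingly gives
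\begin{equation}\label{square}
\Lambda^2-n\Lambda=4\binom k2\binom{n-k}2(1-2P_1+P_2).
\end{equation}
Let $A=S_m$, let $(i,i',j,j')=(I_{m+1},\dots,I_{m+4})$, and put
\[
X=f(A\cup\{i,j\})-f(A\cup\{i',j\})-f(A\cup\{i,j'\})+f(A\cup\{i',j'\}).
\]
Then $E(X^2\mid s)=4\langle u,(1-2P_1+P_2)u\rangle$, so that
\[
\langle u,(\Lambda^2-n\Lambda)u\rangle=\binom k2\binom{r-2}2E(X^2\mid s).
\]
Now $X$ is unchanged if $f(A\cup\{\cdot,\cdot\})$ is replaced by $B_A(\cdot,\cdot)$. Regard $B_A$ as a function on the 2-subsets of the $r$-set $s\setminus A$, and use \eqref{square} with $(r,2)$ in place of $(n,k)$. The eigenvalues of that Laplacian are $0$, $r$ and $2(r-1)$. Hence
\[
\binom{r-2}2E(X^2\mid s,A)\le2(r-1)(r-2)\,E\{B_A(i,j)^2\mid s,A\}.
\]
The term subtracted in \eqref{jack} therefore has expectation at most
\[
\frac{k(k-1)}{n(n-1)}\binom{r-1}2\Delta_m\le\tau^2\binom r2\Delta_m .
\]
Together with \eqref{within}, this proves the lemma. $\square$

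\subsection{The threshold}

Define the continuous function
\[
\kappa(t)=\begin{cases}1&\text{if }0\le t\le\sqrt2-1,\\[1mm]
\dfrac{(1+t^2)^2}{4t(1-t^2)}&\text{if }\sqrt2-1<t<1.\end{cases}
\]

\paragraph{\emph{Theorem 1:}} Let $p$ be log-concave, $m\le n-4$ and $\tau=(m+2)/n$. Then $n\delta_m\le\kappa(\tau)v_n$ for every statistic. Consequently, for every population and every learner,
\[
V(\widehat Y_m^*)\le\kappa(\tau)\,W_m .
\]
In particular, the training set is recovered whenever $m\le(\sqrt2-1)n-2$.

\medskip\noindent
\emph{Proof:} Let $v_n=1$ and $v=v_{m+2}=v_m+\delta_m+\delta_{m+1}$. Lemma 3 reads
\[
1-v\ge(r-1)\delta_m-\delta_{m+1}+\binom r2\Delta_m .
\]
Multiply this by $\tau^2$ and add it to Lemma 4. The terms in $\Delta_m$ cancel, leaving
\[
(1-v)(v+\tau^2)\ge\{\tau(r-2)-\tau^2\}\delta_{m+1}+\tau^2(r-1)\delta_m .
\]
The coefficient of $\delta_{m+1}$ is positive, $\delta_{m+1}\ge\delta_m$, and $r-2=n(1-\tau)$. Therefore
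\begin{equation}\label{pick}
\tau(1-\tau^2)\,n\delta_m\le(1-v)(v+\tau^2).
\end{equation}
The right-hand side increases in $v$ up to $v=(1-\tau^2)/2$, where it attains its maximum $(1+\tau^2)^2/4$. This proves the bound for $\tau>\sqrt2-1$. If $\tau\le\sqrt2-1$, then $v\le\tau\le(1-\tau^2)/2$ by Lemma 1. The right-hand side is then at most its value at $v=\tau$, which is $\tau(1-\tau^2)$. The variance bound follows from Proposition 1. $\square$

\medskip
The function $\kappa$ is known from complex analysis. Dieudonn\'e (1931) showed that $\kappa(|z|)$ is the sharp bound on $|h'(z)|$ for holomorphic maps $h$ of the unit disc into itself with $h(0)=0$. Inequality \eqref{pick} has exactly the form of the Schwarz-Pick inequality for $h(z)/z$, with $v$ in place of $h(\tau)$ and $n\delta_m$ in place of $h'(\tau)$. His extremal maps are Blaschke products of degree two. We now realise some of them by sampling designs.

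\subsection{Least favourable designs}

\paragraph{Example: Pairs with a top-up} Let $U$ consist of $n-1$ pairs and one further unit $c$, and let $0<\eta<1$. Select one unit at random from each pair. With probability $\eta$, add $c$. Otherwise add the remaining unit of a randomly chosen pair.

This design is strongly Rayleigh. Indeed, the polynomial
\[
a_1\cdots a_{n-1}\Big(\eta z_c+\frac{1-\eta}{n-1}\sum_ia_i\Big)
\]
is stable. The generating polynomial arises from its expansion on replacing $a_i^2$ by $z_iz_i'$ and $a_i$ by $(z_i+z_i')/2$. This operation, polarisation, preserves stability (Borcea et al., 2009, Section 4).

Let $f$ be the indicator of $c\in s$. If $S_k$ contains $c$ or a complete pair, it determines $f$. All other values of $S_k$ are equivalent by symmetry. Their total probability is $\alpha=1-k/n$ given $f=1$, and
\[
\beta=1-\frac{k(k-1)}{n(n-1)}=\alpha\Big(1+\frac k{n-1}\Big)
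\]
given $f=0$. For $k<n$, it follows that $E\{V(f\mid S_k)\}=\eta(1-\eta)\alpha\beta/\{\eta\alpha+(1-\eta)\beta\}$. Hence, for $0\le k\le n$,
\begin{equation}\label{profile}
1-\frac{v_k}{v_n}=\Big(1-\frac kn\Big)\frac{n-1+k}{n-1+(1-\eta)k}.
\end{equation}
For instance, $n=3$ and $\eta=1/3$ give $3\delta_1/v_3=21/20$, whereas \eqref{iid} is at most 1 for $n=3$ and $m=1$.

\bigskip
Let $\kappa_{n,m}$ be the supremum of $V(\widehat Y_m^*)/W_m$ over all populations, learners and log-concave designs of size $n$ with full support.

\paragraph{\emph{Theorem 2:}} (i) If $n\ge2$ and $(\sqrt2-1)n\le m\le n-1$, then $\kappa_{n,m}>1$. (ii) If $n\to\infty$ and $m/n\to t\le1/\sqrt3$, then $\kappa_{n,m}\to\kappa(t)$. Both statements remain true if the supremum is restricted to strongly Rayleigh designs.

\medskip\noindent
\emph{Proof:} We first show that $\kappa_{n,m}\ge n\delta_m/v_n$ for any strongly Rayleigh design and non-constant $f$, even without full support. Exchanging the labels of two given units with probability $\epsilon$ preserves the strong Rayleigh property (Borcea et al., 2009, Section 4). Apply this step independently along a finite sequence of transpositions whose subsequences yield every permutation of $U$. The resulting design has full support and tends to the original as $\epsilon\to0$. For fixed $f$, each $v_k$ is continuous in the design, because $f(A)$ is bounded and is continuous wherever $\Pr(A\subset s)>0$. The claim follows from Proposition 1.

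(i) Expanding \eqref{profile} as $\eta\to0$ gives
\[
\frac{n\delta_m}{v_n}=1+\eta\{\omega(m)-\omega(m+1)\}+O(\eta^2),\qquad\omega(x)=\frac{x(n-x)}{n-1+x}.
\]
The derivative $\omega'(x)$ has the sign of $(n-1)(2n-1)-(n-1+x)^2$. This is negative for $x\ge(\sqrt2-1)n$, since $(\sqrt2n-1)^2>2n^2-3n+1$. The ratio therefore exceeds 1 for small $\eta$.

(ii) Put $a=1-\eta$. The right-hand side of \eqref{profile} is a smooth function of $(k/n,1/n)$, so $n\delta_m/v_n\to h'(t)$, where
\[
h(t)=1-\frac{1-t^2}{1+at}=t\,\frac{t+a}{1+at}.
\]
With $w=(t+a)/(1+at)$, we have
\[
h'(t)=w+t\,\frac{1-w^2}{1-t^2},
\]
and $w$ ranges over $(t,1)$ as $a$ ranges over $(0,1)$. Letting $w\to1$ gives the value 1. If $\sqrt2-1\le t\le1/\sqrt3$, the point $w=(1-t^2)/(2t)$ lies in $[t,1]$ and gives $\kappa(t)$. Thus $\liminf\kappa_{n,m}\ge\kappa(t)$, and Theorem 1 gives the matching upper limit. $\square$

\section{Applications and extensions}\label{appl}

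\subsection{Variance estimation and Monte Carlo RB}

Sanguiao Sande and Zhang (2021) found their jackknife variance estimator to be clearly biased under conditional Poisson sampling. In the range of Theorem 1 there is a simple estimator with a guarantee. Let $\hat\sigma^2$ be the sample variance of the $r$ values $r\,e_j(S_m)/\pi_{j|S_m}$ in the test set, and let $\widehat W=E(\hat\sigma^2\mid s)/n$. This is non-negative and uses only the probabilities already needed for the point estimate.

\paragraph{\em Proposition 2} Under the conditions of Theorem 1,
\[
\frac{V(\widehat Y_m^*)}{\kappa(\tau)}\le W_m\le E(\widehat W)\le\frac r{r-1}W_m .
\]

\noindent
\emph{Proof:} Given $S_m$, the $r$ values are exchangeable, with variance $\sigma^2=E(H^2\mid S_m)$ and a common covariance $\gamma$. Thus $E(\hat\sigma^2\mid S_m)=\sigma^2-\gamma$. We have $\gamma\le0$ by \eqref{cov}, and $\gamma\ge-\sigma^2/(r-1)$ because their sum has non-negative variance. $\square$

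\medskip
Hence $\widehat W$ is conservative for every learner if $m\le(\sqrt2-1)n-2$. By Theorem 2(ii), it can be biased downwards at training fractions just above $\sqrt2-1$. For half samples, multiplying it by $25/24+O(1/n)$ suffices.

The average $\widehat Y^K$ over $K$ independent splits has variance $(1-1/K)V(\widehat Y_m^*)+V(\widehat Y_1)/K$. Since $V(\widehat Y_1)\le nW_m/r$ by \eqref{cov}, we obtain
\[
V(\widehat Y^K)\le\Big(1+\frac1{\sqrt2\,K}\Big)W_m\qquad\text{for }m\le(\sqrt2-1)n-2 .
\]
Fifteen splits therefore keep the variance below $1.05\,W_m$, however unstable the learner.

\subsection{Stratified sampling}

Under stratification, a simple random subsample may exhaust the sample in a stratum, so that some $\pi_{j|S_m}$ vanish. The following scheme avoids this and still lets the learner pool the strata.

Let the samples $s_h\subset U_h$ be independent, of sizes $n_h\ge1$, each from a log-concave design with full support. Fix $0<t<1$. To estimate the total of $U_h$, choose $I$ at random from $s_h$. Form the training set $A$ by retaining each unit of $s\setminus\{I\}$ independently with probability $t$. Compute $\widehat Y_1$ with $A$ in place of $S_m$ and its three sums restricted to $U_h$. Let $\widehat Y_{(h)}^*$ be its expectation given $s$, and put
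\[
H_h=\frac{|s_h\setminus A|\,e_I(A)}{\pi_{I|A}}-\sum_{j\in U_h\setminus A}e_j(A),\qquad W_{(h)}=E(H_h^2)/n_h .
\]

\paragraph{\em Proposition 3} The estimator $\sum_h\widehat Y_{(h)}^*$ is design-unbiased, and its variance is at most $\kappa(t)\sum_hW_{(h)}$.

\medskip\noindent
\emph{Proof:} Write $E_h$ for expectation under the scheme for stratum $h$. Given $A$, the set $s\setminus A$ follows the conditional design, and $I$ is uniform on $s_h\setminus A$. So \eqref{H} holds in each stratum, which gives unbiasedness. Let $f=\sum_h\widehat Y_{(h)}^*$ and $\nabla f=f(A\cup\{I\})-f(A)$. As in Proposition 1,
\[
V(f)=\sum_hE_h(H_h\nabla f)\le\Big(\sum_hW_{(h)}\Big)^{1/2}\Big(\sum_hn_hE_h(\nabla f)^2\Big)^{1/2}.
\]
The last sum equals $nE(\delta_J)$, where $J$ is binomial $(n-1,t)$ and the $\delta_k$ refer to the whole design.

Now add $M$ units that are selected with certainty. The enlarged design is log-concave. Its increment at $m=\lfloor t(n+M)\rfloor$ is $nE(\delta_{J_M})/(n+M)$, where $J_M$ counts the original units among the first $m$, given that the next unit is original. As $M\to\infty$, the hypergeometric $J_M$ converges in law to $J$. The first assertion of Theorem 1 thus gives $nE(\delta_J)\le\kappa(t)V(f)$. $\square$

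\subsection{Large training sets}

For large training fractions a different bound is stronger. It rests on the monotonicity of a Rayleigh quotient, as in the work of Klartag and Putterman (2021) on Gaussian convolutions.

\paragraph{\em Proposition 4} If $p$ is log-concave and $t=(m+1)/n<1$, then
\[
V(\widehat Y_m^*)\le\frac{W_m}{\mathrm e\,t\log(1/t)} .
\]

\noindent
\emph{Proof:} For $1\le k<n$, the variable $E(f_k\mid S_{k+1})$ is the average of $f(A)$ over the $k$-subsets of $S_{k+1}$. By \eqref{cov}, its variance is at most $(v_k+kv_{k-1})/(k+1)$. Its covariance with $f_{k+1}$ is $v_k$, so
\[
v_k^2\le v_{k+1}(v_k+kv_{k-1})/(k+1).
\]
We may assume $v_{m+1}>0$. The inequality then says that $d_k=k(1-v_{k-1}/v_k)$ is non-decreasing for $k\ge m+1$. Put $x=d_{m+1}$, which lies in $[1,m+1]$ by Lemma 1. Then
\[
\frac{n\delta_m}{v_n}\le\frac{nx}{m+1}\prod_{k=m+2}^n\Big(1-\frac xk\Big)
=x\prod_{k=m+1}^{n-1}\Big(1-\frac{x-1}k\Big)\le x\,t^{x-1}.
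\]
Maximise over $x$ and apply Proposition 1. $\square$

\medskip
For a lower bound, select one unit from each of $n$ pairs, and let $f$ be the product of the signs that record the choices in $d$ given pairs. This design is strongly Rayleigh, and \eqref{iid} holds for it. By the first step in the proof of Theorem 2, $\liminf\kappa_{n,m}\ge\max_d d\,t^{d-1}$ as $m/n\to t$. Proposition 4 is therefore asymptotically sharp at every fraction $t=\mathrm e^{-1/d}$. Table \ref{tab} collects the limiting values.

\begin{table}[htbp]
\centering
\caption{Worst-case ratio $V(\widehat Y_m^*)/W_m$ as $n\to\infty$ and $m/n\to t$.}\label{tab}
\begin{tabular}{|l|r|r|r|r|r|r|r|}\hline
Training fraction $t$ & 0.40 & 0.45 & 0.50 & 0.55 & 2/3 & 0.80 & 0.90\\ \hline
Independent draws & 1 & 1 & 1 & 1.100 & 1.333 & 2.048 & 3.874\\ \hline
Log-concave, lower & 1 & 1.007 & 1.042 & 1.106 & 1.333 & 2.048 & 3.874\\ \hline
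Log-concave, upper & 1 & 1.007 & 1.042 & 1.106 & 1.361 & 2.061 & 3.880\\ \hline
\end{tabular}
\end{table}

\section{Summary remarks}\label{summary}

If a design and its conditional designs are no worse than sampling with replacement for fixed predictors, the same holds after Rao-Blackwellisation for any learner trained on up to about 41\% of the sample. The limiting fraction $\sqrt2-1$ cannot be increased. Half samples cost at most about 4\% in variance, whereas an 80--20 split can double it.

These comparisons hold the training size fixed, and the extremal learners are artificial. For a stable learner, a larger training set may well be preferable because it lowers $W_m$. Moreover, $W_m$ is a with-replacement variance, so the bounds are cautious at large sampling fractions.

Three questions remain. We have not determined the exact worst case at all fractions above $1/\sqrt3$. We do not know whether conditional Poisson sampling, taken by itself, has the threshold $1/2$ of independent draws. Finally, our proof of \eqref{pick} uses no complex analysis, and it would be interesting to know whether a holomorphic map lies behind it for strongly Rayleigh designs.

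\end{document}
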